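\documentclass[10pt, conference, letterpaper]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}

\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\mb}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\ol}{\overline}
\newcommand{\wh}{\widehat}

\title{A Short Proof of the Age--Regret Tradeoff in Learning-based Wireless Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\pagestyle{plain}
\maketitle

\begin{abstract}
A controller that gathers packets from $N$ wireless sources of unknown worth has to learn which sources are valuable without letting the others go stale. Li (2021) proposed a maximum-weight scheduler for this task, in which the weight of a link is its age plus $\eta$ times its Upper Confidence Bound (UCB) estimate. Li bounded its running average total age by a Lyapunov drift argument and its cumulative regret by a drift-plus-penalty argument. In this paper, we give a simpler proof of both guarantees. The ages of a link at its delivery times add up to at most the time horizon, and this gives a deterministic inequality between the scheduler and every other sequence of schedules. Inserting a constant schedule yields the age bound. Inserting the optimal schedules yields the regret bound, after one use of Hoeffding's inequality. The algorithm and the range of parameters are unchanged, and the constants are at least as good as the original ones.
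\end{abstract}

\section{Introduction}

In many Internet-of-Things systems, sensors report to a controller over a shared wireless medium, and interference allows only some of them to transmit at once. The controller wants reports of high value, but it finds out what a sensor is worth only by listening to it. It also wants a small Age of Information (AoI) for every sensor, including those that turn out to be of little value. The first goal is a combinatorial multi-armed bandit problem, and the second works against it.

Li \cite{li2021} balanced the two goals with the Learning-based Age-Efficient Scheduling (LAES) Algorithm, which has one parameter $\eta$. Suppose that there are $N$ links, that at most $K$ can transmit together, and that each channel is ON with probability at least $p_{\min}$. The main result of \cite{li2021} (Propositions 1 and 2 there) is that, over any horizon $T$, the running average total age is at most
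\begin{align}
\label{eqn:li:age}
(\eta+1)N^2/p_{\min}
\end{align}
and the cumulative regret is at most
\begin{align}
\label{eqn:li:regret}
\frac{NT}{\eta}+2\sqrt{6NKT\log T}+N\left(1+\frac{5\pi^2}{12}\right).
\end{align}

The proof in \cite{li2021} adapts a method built for virtual queues, and names the abrupt reset of the age as a main obstacle. We show that the reset is what allows a direct argument: a delivery collects the whole age of a link, so no slot is ever collected twice. This leads to the following contributions.

$\bullet$ We derive both guarantees from one sample-path inequality (cf. \eqref{eqn:key}), whose proof uses no probability.

$\bullet$ We obtain an age bound for each link by one substitution in this inequality (cf. Proposition \ref{prop:age}). Summing over the links gives \eqref{eqn:li:age}.

$\bullet$ We obtain \eqref{eqn:li:regret}, with $\pi^2/3$ in place of $5\pi^2/12$, by a second substitution (cf. Proposition \ref{prop:regret}). The proof needs no drift-plus-penalty expression, no auxiliary schedule, and no estimate at random delivery times. Hoeffding's inequality is the only result that we quote.

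Section \ref{sec:relatedwork} places the argument among earlier work, and Section \ref{sec:model} sets up the model. Section \ref{sec:algorithm} recalls the algorithm and states the two bounds, and Section \ref{sec:conclusion} closes the paper. The two appendices contain the complete proofs.

\section{Related Work and Context}
\label{sec:relatedwork}
Our argument draws on two lines of research. We review them and then explain how we use them.

\textbf{(a) Multi-Armed Bandit:} The UCB estimate used here, and the union bound over the possible sample sizes, go back to Auer, Cesa-Bianchi, and Fischer \cite{auer2002}; see \cite{kveton2015} for the combinatorial setting. It is standard to bound the regret of an optimistic policy by the confidence widths of the chosen actions plus the failures of the confidence intervals, and then to sum the widths by a pigeonhole argument. We take this scheme, including the idea of sorting the widths, from Russo and Van Roy \cite{russo2014}.

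Policies that add a queue length or an age to the UCB estimate have usually been analyzed by the drift-plus-penalty method \cite{neely2010}. Li, Liu, and Ji \cite{llj2019}, following \cite{hsu2018}, did so for fairness constraints, and \cite{li2021} carried their analysis over to ages. Later work keeps this method. Wu and Li \cite{wu2025} combine ages with virtual queues and obtain the same learning terms as in \eqref{eqn:li:regret}, and Steiger and Li \cite{steiger2026} use the head-of-line age of a virtual queue. These two papers also handle throughput constraints, which we do not consider. We know of no earlier proof of \eqref{eqn:li:age} and \eqref{eqn:li:regret} by another route.

\textbf{(b) Age of Information:} Cutting the horizon into the inter-delivery times of a link is a familiar device in AoI research. Kadota \emph{et al.} \cite{kadota2018} use it to prove a lower bound on the age under any policy, and Talak, Karaman, and Modiano \cite{talak2018} use the related fact that peak age is the reciprocal of the delivery rate. The same decomposition results from summing over time the one-step identity for the linear Lyapunov function in \cite{li2021}.

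\textbf{(c) Our Proof Philosophy:} Thus the ingredients are known, and our contribution is to show that they suffice. A virtual queue can be served many times while it stays long, so the total queue weight that a scheduler collects can grow quadratically in $T$. In contrast, the total age weight that it collects is at most $NT$, for every policy and on every sample path. We use this fact first, before taking any expectation. The ages then leave the regret analysis at once, and what remains is an ordinary UCB argument.

\section{System Model}
\label{sec:model}
We use the model of \cite{li2021}. There are $N$ links and time slots $t=0,1,2,\ldots$. The feasible schedules form a set $\mc{S}\subseteq\{0,1\}^N$, and $K\triangleq\max_{\mb{S}\in\mc{S}}\sum_n S_n\leq N$ is the quantity written $|\mb{S}|_{\max}$ in \cite{li2021}. In slot $t$, the controller observes the channel states $C_n(t)\in\{0,1\}$ and then picks a schedule $\wh{\mb{S}}(t)\in\mc{S}$. Link $n$ \emph{delivers} if
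\begin{align*}
D_n(t)\triangleq C_n(t)\wh{S}_n(t)
\end{align*}
equals one, in which case the controller sees the value $X_n(t)\in[0,1]$ of its packet. Written out in full, the assumptions are as follows.

(i) $C_n(t)$ is independent of the history of all earlier slots, and $\Pr\{C_n(t)=1\}=p_n\geq p_{\min}>0$.

(ii) $X_n(t)$ has a fixed distribution with unknown mean $\mu_n$. It is independent of the history of all earlier slots taken together with the channel states and the schedule of slot $t$.

(iii) Every link belongs to some feasible schedule.

Conditions (i) and (ii) spell out the i.i.d.\ assumptions of \cite{li2021}. Condition (iii) is used tacitly there, and without it the age grows without bound.

The \emph{age} of link $n$ starts from $Z_n(0)=0$ and obeys
\begin{align}
\label{eqn:age}
Z_n(t+1)=
\begin{cases}
1 & \text{if } D_n(t)=1;\\
Z_n(t)+1 & \text{otherwise.}
\end{cases}
\end{align}
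A controller that knew the means would choose $\mb{S}^*(t)\in\argmax_{\mb{S}\in\mc{S}}\sum_n\mu_nC_n(t)S_n$. With $D_n^*(t)\triangleq C_n(t)S_n^*(t)$, the \emph{cumulative regret} is
\begin{align*}
\text{Reg}(T)\triangleq\bE\bigg[\sum_{t,n}\mu_n\big(D_n^*(t)-D_n(t)\big)\bigg].
\end{align*}
Throughout, $\sum_{t,n}$ runs over $0\leq t<T$ and $1\leq n\leq N$, and logarithms are natural.

\section{Algorithm and Performance Analysis}
\label{sec:algorithm}
We first recall the scheduler. Let $H_n(t)\triangleq\sum_{s<t}D_n(s)$ count the deliveries of link $n$ before slot $t$. If $H_n(t)\geq1$, let $\ol{\mu}_n(t)$ be the average of the delivered values, and define the confidence radius and the \emph{UCB estimate} by
\begin{align*}
r_n(t)\triangleq\sqrt{\frac{3\log t}{2H_n(t)}},\quad
w_n(t)\triangleq\min\{\ol{\mu}_n(t)+r_n(t),1\}.
\end{align*}
If $H_n(t)=0$, put $w_n(t)\triangleq1$. In both cases $0\leq w_n(t)\leq1$.

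\begin{algorithm}
\caption{LAES Algorithm \cite{li2021}, with parameter $\eta\geq0$}
After observing the channels of slot $t$, use any schedule
\begin{align*}
\wh{\mb{S}}(t)\in\argmax_{\mb{S}\in\mc{S}}\sum_{n=1}^{N}\big(Z_n(t)+\eta w_n(t)\big)C_n(t)S_n.
\end{align*}
\end{algorithm}

We begin with the age.

\begin{proposition}
\label{prop:age}
[Information Freshness] Under the LAES Algorithm, for every $\eta\geq0$, $T\geq1$, and link $m$,
\begin{align*}
\frac{1}{T}\sum_{t=0}^{T-1}\bE[Z_m(t)]\leq\frac{N+\eta K}{p_m}.
\end{align*}
In particular, $\frac{1}{T}\sum_{t,n}\bE[Z_n(t)]\leq(\eta+1)N^2/p_{\min}$.
\end{proposition}
\begin{IEEEproof}
We bound the total weight that the algorithm collects, and compare it with the weight of a fixed schedule containing link $m$. Appendix \ref{App:age} gives the argument in full.
\end{IEEEproof}

\begin{remark}
The bound for a link involves only its own ON probability, so one poor channel does not weaken the guarantee for the other links. The proof uses nothing about the UCB estimates except that they lie in $[0,1]$.
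\end{remark}

We now turn to the regret.

\begin{proposition}
\label{prop:regret}
[Cumulative Regret] Under the LAES Algorithm, for every $\eta>0$ and $T\geq1$,
\begin{align*}
\text{Reg}(T)\leq\frac{NT}{\eta}+2\sqrt{6NKT\log T}+N\left(1+\frac{\pi^2}{3}\right).
\end{align*}
\end{proposition}
\begin{IEEEproof}
We compare the same total weight with the weight of the optimal schedules. This leaves the term $NT/\eta$ and the errors of the UCB estimates, which are summed in Appendix \ref{App:regret}.
\end{IEEEproof}

\begin{remark}
The proof gives a sample-path bound \eqref{eqn:path} for all horizons at once, whose only random term does not depend on $T$. It never uses condition (i). Hence Proposition \ref{prop:regret} also holds for Markovian or non-stationary channels, provided that (ii) holds.
\end{remark}

\begin{remark}
Table \ref{table:compare} sets the two proofs side by side. One of the steps that we drop also needs repair. Appendix B of the arXiv version of \cite{li2021} uses Hoeffding's inequality to bound $\Pr\{\ol{\mu}_n(t)-\mu_n>\sqrt{3\log t/(2t)}\}$ by $t^{-3}$, although $\ol{\mu}_n(t)$ averages only $H_n(t)$ values. For a single link with $p_1=0.1$, Bernoulli$(1/2)$ values, and $t=20$, this event occurs whenever there has been exactly one delivery and its value was one. That has probability $0.9^{19}>0.13$, far above $20^{-3}$. Proposition \ref{prop:regret} confirms that the stated bound \eqref{eqn:li:regret} is nevertheless true.
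\end{remark}

\begin{table}[t]
\centering
\caption{The steps of the two proofs.}
\label{table:compare}
\begin{tabular}{|p{0.17\columnwidth}|p{0.38\columnwidth}|p{0.28\columnwidth}|}
\hline
Task & Proof in \cite{li2021} & This paper\\
\hline\hline
Age bound & Conditional drift, via the oldest link & Constant schedule in \eqref{eqn:key}\\
\hline
Term $NT/\eta$ & Drift-plus-penalty, via a third schedule with weights $Z_n+\eta\mu_n$ & Optimal schedules in \eqref{eqn:key}\\
\hline
Estimation error & Two families of events and two tail estimates, one at random times & One tail estimate at fixed times\\
\hline
Sum of radii & One sum per link, then Jensen's inequality & One sorted sum\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:conclusion}
We gave a short proof of the age and regret guarantees of the LAES Algorithm. Both follow from one upper bound on the total weight that the algorithm collects, which holds because the ages of a link at its deliveries add up to at most the horizon. Comparing this total with a constant schedule controls the age, and comparing it with the optimal schedules controls the regret.

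\appendices
\section{Proof of Proposition \ref{prop:age}}
\label{App:age}
Suppose that link $n$ delivers in slots $t_1<\cdots<t_h$ before slot $T$. By \eqref{eqn:age}, its ages in these slots are $t_1,t_2-t_1,\ldots,t_h-t_{h-1}$, so $\sum_{t<T}Z_n(t)D_n(t)\leq T$. Therefore, on every sample path and for all $\mb{S}(0),\ldots,\mb{S}(T-1)\in\mc{S}$,
\begin{align}
\label{eqn:key}
&\sum_{t,n}\big(Z_n(t)+\eta w_n(t)\big)C_n(t)S_n(t)\nonumber\\
&\qquad\leq\sum_{t,n}\big(Z_n(t)+\eta w_n(t)\big)D_n(t)\nonumber\\
&\qquad\leq NT+\eta\sum_{t,n}w_n(t)D_n(t),
\end{align}
where the first step is the maximum-weight rule.

Now let every $\mb{S}(t)$ be one fixed schedule containing link $m$. All terms on the left of \eqref{eqn:key} are non-negative. On the right, $w_n(t)\leq1$ and there are at most $KT$ deliveries. Hence
\begin{align*}
\sum_{t=0}^{T-1}Z_m(t)C_m(t)\leq(N+\eta K)T.
\end{align*}
By (i), $\bE[Z_m(t)C_m(t)]=p_m\bE[Z_m(t)]$, which gives the first claim. The second follows by summing over $m$, since $K\leq N$ and $p_m\geq p_{\min}$. \hfill$\blacksquare$

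\section{Proof of Proposition \ref{prop:regret}}
\label{App:regret}
Call a pair $(n,t)$ \emph{bad} if $H_n(t)\geq1$ and $|\ol{\mu}_n(t)-\mu_n|>r_n(t)$. Let $B$ be the number of bad pairs over all links and all $t\geq1$.

Take $\mb{S}(t)=\mb{S}^*(t)$ in \eqref{eqn:key} and drop the ages on the left. This gives $\sum_{t,n}w_n(t)(D_n^*(t)-D_n(t))\leq NT/\eta$, or equivalently
\begin{align}
\label{eqn:decomp}
&\sum_{t,n}\mu_n\big(D_n^*(t)-D_n(t)\big)\nonumber\\
&\quad\leq\frac{NT}{\eta}+\sum_{t,n}\big(w_n(t)-\mu_n\big)\big(D_n(t)-D_n^*(t)\big).
\end{align}
Each term of the last sum is at most one. So the bad pairs and the first deliveries of the $N$ links contribute at most $B+N$ in total. Every other pair has $w_n(t)\geq\mu_n$, so its term can be positive only if $D_n(t)=1$. In that case $H_n(t)\geq1$, and the term is at most
\begin{align*}
w_n(t)-\mu_n\leq2r_n(t)\leq\sqrt{\frac{6\log T}{H_n(t)}}.
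\end{align*}
There are at most $KT$ such deliveries. Sort them by increasing count $H_n(t)$. Each count $1,2,\ldots$ occurs at most once per link, so the $j$th delivery in this order has count at least $j/N$. Together they contribute at most
\begin{align*}
\sum_{j=1}^{KT}\sqrt{\frac{6N\log T}{j}}\leq2\sqrt{6NKT\log T}.
\end{align*}
Thus \eqref{eqn:decomp} becomes
\begin{align}
\label{eqn:path}
&\sum_{t,n}\mu_n\big(D_n^*(t)-D_n(t)\big)\nonumber\\
&\qquad\leq\frac{NT}{\eta}+2\sqrt{6NKT\log T}+N+B.
\end{align}

It remains to bound $\bE[B]$. Fix $n$ and $t\geq1$. List the values delivered by link $n$ before slot $t$, and continue the list with $X_n(t),X_n(t+1),\ldots$. This list is i.i.d.\ with the law of $X_n(0)$, by Doob's optional skipping argument \cite{doob1936}. Indeed, by (ii), $X_n(s)$ is independent of the event that the $k$th entry comes from slot $s$ and the earlier entries lie in given sets, and summing over $s$ proves the claim.

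Hoeffding's inequality \cite{hoeffding1963} states that the average of $k$ i.i.d.\ variables in $[0,1]$ differs from its mean by more than $a\geq0$ with probability at most $2e^{-2ka^2}$. If $(n,t)$ is bad, then for some $k\in\{1,\ldots,t\}$ the average of the first $k$ entries differs from $\mu_n$ by more than $\sqrt{3\log t/(2k)}$. So $(n,t)$ is bad with probability at most $t\cdot2t^{-3}$, and
\begin{align*}
\bE[B]\leq N\sum_{t=1}^{\infty}\frac{2}{t^2}=\frac{N\pi^2}{3}.
\end{align*}
Taking expectations in \eqref{eqn:path} completes the proof. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{li2021}
B.~Li, ``Efficient learning-based scheduling for information freshness in wireless networks,'' in \emph{Proc. IEEE INFOCOM}, 2021. arXiv:2101.00257.

\bibitem{auer2002}
P.~Auer, N.~Cesa-Bianchi, and P.~Fischer, ``Finite-time analysis of the multiarmed bandit problem,'' \emph{Machine Learning}, vol.~47, pp.~235--256, 2002.

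\bibitem{kveton2015}
B.~Kveton, Z.~Wen, A.~Ashkan, and C.~Szepesv\'ari, ``Tight regret bounds for stochastic combinatorial semi-bandits,'' in \emph{Proc. AISTATS}, 2015. arXiv:1410.0949.

\bibitem{russo2014}
D.~Russo and B.~Van Roy, ``Learning to optimize via posterior sampling,'' \emph{Mathematics of Operations Research}, vol.~39, no.~4, pp.~1221--1243, 2014. arXiv:1301.2609.

\bibitem{neely2010}
M.~J. Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.

\bibitem{llj2019}
F.~Li, J.~Liu, and B.~Ji, ``Combinatorial sleeping bandits with fairness constraints,'' in \emph{Proc. IEEE INFOCOM}, 2019. arXiv:1901.04891.

\bibitem{hsu2018}
W.-K. Hsu, J.~Xu, X.~Lin, and M.~R. Bell, ``Integrate learning and control in queueing systems with uncertain payoffs,'' Purdue University, Tech. Rep., 2018.

\bibitem{wu2025}
X.~Wu and B.~Li, ``On the regularity and fairness of combinatorial multi-armed bandit,'' arXiv:2509.12457, 2025.

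\bibitem{steiger2026}
J.~Steiger and B.~Li, ``On the robustness of age for learning-based wireless scheduling in unknown environments,'' arXiv:2601.05956, 2026.

\bibitem{kadota2018}
I.~Kadota, A.~Sinha, E.~Uysal-Biyikoglu, R.~Singh, and E.~Modiano, ``Scheduling policies for minimizing age of information in broadcast wireless networks,'' \emph{IEEE/ACM Transactions on Networking}, 2018. arXiv:1801.01803.

\bibitem{talak2018}
R.~Talak, S.~Karaman, and E.~Modiano, ``Optimizing age of information in wireless networks with perfect channel state information,'' arXiv:1803.06471, 2018.

\bibitem{doob1936}
J.~L. Doob, ``Note on probability,'' \emph{Annals of Mathematics}, vol.~37, no.~2, pp.~363--367, 1936.

\bibitem{hoeffding1963}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{Journal of the American Statistical Association}, vol.~58, no.~301, pp.~13--30, 1963.

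\end{thebibliography}

\end{document}
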